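\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{\mathcal{O}}}

\title{Differentially Private Online Convex Optimization\\ from Two Samples per Block}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Agarwal, Kale, Singh and Thakurta on $(\eps,\delta)$-differentially private online convex optimization (OCO) with Lipschitz, possibly non-smooth losses. The proof yields regret $\tO(\sqrt T+\sqrt d\,T^{1/3}/\eps)$, which is their bound with its $T^{3/8}$ term removed. Their bound for lazy OCO and the later private rate of Asi, Koren, Liu and Talwar each follow with a brief additional argument.

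The simplification comes from dispensing with rejection sampling. Our learner draws two points from a Gibbs distribution at the start of each block of rounds, and follows a noisy leader between them until the block ends. Its regret and its privacy both reduce to one moment bound, which we derive from the Pr\'ekopa--Leindler inequality.
\end{abstract}

\section{Introduction}

Online convex optimization (OCO) is a game of $T$ rounds on a convex body $\K\subset\reals^d$. In round $t$ the learner commits to $x_t\in\K$, after which a convex Lipschitz loss $l_t$ is revealed. Performance is measured by the expectation of the \emph{regret} $\sum_t l_t(x_t)-\min_{x\in\K}\sum_t l_t(x)$. Throughout, the adversary is \emph{oblivious}: it fixes all the losses before play begins.

\paragraph{Differentially Private OCO (DP-OCO).}
A private learner must keep the law of the whole sequence $x_1,\dots,x_T$ nearly unchanged when one loss is replaced by another. The problem goes back to Jain et al.~\cite{JKT12}, and Table~\ref{tab:dp} lists the rates relevant here. Building on \cite{AFKT23,AKST23}, Agarwal et al.~\cite[Theorem~4.4]{AKST24} showed that, with no smoothness assumption, an $(\eps,\delta)$-private learner can achieve regret\footnote{The notation $\tO$ suppresses powers of $\log T$ and $\log(1/\delta)$. In this section the Lipschitz constant and the diameter are $1$. Theorem numbers for \cite{AKST24} refer to its arXiv version.}
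\begin{equation}\label{eq:target}
\tO\left(\sqrt T+\sqrt d\left(\frac{T^{1/3}}{\eps}+\frac{T^{3/8}}{\eps^{3/4}}\right)\right).
\end{equation}
Their learner tracks a regularized Gibbs distribution by rejection sampling, so that it seldom needs a fresh sample. The analysis uses coupled reflected Langevin diffusions and a log-Sobolev inequality to compare Gibbs measures. It must then control the drift of the sampler, the number of switches, and the information leaked by the switching times, and it ends with a fully adaptive composition theorem. Asi, Koren, Liu and Talwar~\cite{AKLT24} give a better dependence on $\eps$. They retain the rejection step, and add batching and an auxiliary chain of samples.

We prove \eqref{eq:target}, over the full range of parameters and without its last term, using a different learner (Theorem~\ref{thm:main}). It samples on a fixed schedule, and its analysis needs none of the steps just listed. The new ingredient is Lemma~\ref{lem:block}: following a noisy leader between just two Gibbs samples gives, up to a constant, the same regret bound as resampling in every round. The Pr\'ekopa--Leindler inequality is the only outside result used, apart from elementary calculus and probability.

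The closest algorithmic idea appears in recent work of Asi, Feldman, Kale, Koren, Singhal and Talwar~\cite{AFKKST26} on the experts problem. They also draw a small pool from the exponential weights distribution at the start of each epoch, and switch freely within it using private running totals. Their epochs have data-dependent lengths, and a recursive procedure with random thresholds enlarges the pool. For OCO this gives regret $\tO(d^2\sqrt T+d^5/\eps)$, which is nearly optimal in fixed dimension but does not imply \eqref{eq:target}.

\paragraph{Lazy OCO.}
A lazy learner may change its decision only $S$ times in expectation \cite{SK21,AKST23}. The second result of Agarwal et al.~\cite[Theorem~4.5]{AKST24} is a lazy learner with regret $\tO(\sqrt T+\sqrt d\,T/S)$. Our private learner is not lazy. However, the two lemmas of Section~\ref{sec:gibbs}, combined with the maximal coupling used by Sherman and Koren~\cite{SK21}, also give this result (Theorem~\ref{thm:lazy}).

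\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|l|}\hline
Source & Regret & Method\\\hline
\cite{KMSTTX21} & $d^{1/4}\sqrt{T/\eps}$ & noisy gradient sums\\
\cite{AKST23} (smooth losses) & $\sqrt T+d\,T^{1/3}/\eps$ & rejection sampling\\
\cite{AKST24} & $\sqrt T+\sqrt d\,(T^{1/3}/\eps+T^{3/8}/\eps^{3/4})$ & rejection sampling\\
\cite{AKLT24} & $\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3}$ & batched rejection sampling\\
\cite{AFKKST26} (with $\delta=0$) & $d^2\sqrt T+d^5/\eps$ & adaptive pool on a net\\\hline
Theorem~\ref{thm:main} & $\sqrt T+\sqrt d\,T^{1/3}/\eps$ & two samples per block\\
Theorem~\ref{thm:tree} & $\sqrt T+\sqrt d\,T^{1/3}/\eps^{2/3}$ & the same, with correlated noise\\\hline
\end{tabular}
\caption{Regret bounds for DP-OCO, up to logarithmic factors.}
\label{tab:dp}
\end{table}

\section{Preliminaries}

\paragraph{Notation.}
The norm $\|\cdot\|$ is Euclidean and logarithms are natural. We write $\N(m,\sigma^2)$ for the Gaussian law, $\Phi$ for the distribution function of $\N(0,1)$, and $[u]_\tau$ for the point of $[-\tau,\tau]$ nearest to $u$.

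\paragraph{Problem Setting.}
As in \cite{AKST24}, the set $\K\subset\reals^d$ is convex, compact and full-dimensional, contains the origin, and has diameter $D$.

\begin{assumption}
The losses $l_1,\dots,l_T:\K\to\reals$ are convex, $G$-Lipschitz, and fixed in advance.
\end{assumption}

No differentiability is required. The expected regret is
\[
\R_T=\E\sum_{t=1}^T l_t(x_t)-\min_{x\in\K}\sum_{t=1}^T l_t(x),
\]
and it never exceeds $GDT$. A learner is \emph{$(\eps,\delta)$-differentially private} if
\[
\Pr[x_{1:T}\in O\mid l_{1:T}]\le e^\eps\Pr[x_{1:T}\in O\mid l'_{1:T}]+\delta
\]
whenever $O\subseteq\K^T$ is measurable and the loss sequences $l_{1:T},l'_{1:T}$ differ in at most one round.

\section{Preliminary results for Gibbs measures}\label{sec:gibbs}

We use the regularized Gibbs densities of \cite{AKST24}, which were studied for offline private optimization in \cite{GLL22,GTU23}. Like \cite{AKST24}, we assume that they can be sampled exactly. For $\beta,\lambda>0$ and $1\le t\le T+1$, let
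\[
\mu_t(x)=\frac1{Z_t}\exp\Big(-\beta\sum_{i<t}l_i(x)-\frac{\beta\lambda}{2}\|x\|^2\Big)\quad(x\in\K),
\qquad \eta=G\sqrt{\beta/\lambda},
\]
where $Z_t$ is the normalizing constant and $\mu_t=0$ outside $\K$.

Two facts about these densities are needed, and both are proved in Appendix~\ref{app:gibbs}. The first is Gaussian concentration in the form given by Maurey~\cite{Mau91}; see also \cite{BL00}.

\begin{lemma}[Two-sample bound]\label{lem:two}
Let $X,Y\sim\mu_t$ be independent, let $g:\K\to\reals$ be $G$-Lipschitz, and put $\Delta=\beta(g(X)-g(Y))$. Then $\E e^{s\Delta}\le e^{s^2\eta^2}$ for all real $s$, and $\E\Delta^2\le2\eta^2$.
\end{lemma}

The second is the usual volume argument for continuous exponential weights \cite{BK99}.

\begin{lemma}[From potential to regret]\label{lem:pot}
Given $c,\eta>0$, set
\begin{equation}\label{eq:tune}
\lambda=\frac GD\sqrt{2cT+\frac{2d\log T}{\eta^2}},\qquad \beta=\frac{\lambda\eta^2}{G^2}.
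\end{equation}
If a learner satisfies $\beta\,\E\sum_{t=1}^T l_t(x_t)\le\log(Z_1/Z_{T+1})+cT\eta^2$, then
\[
\R_T\le GD\left(\sqrt{2cT}+\frac{\sqrt{2d\log T}}{\eta}+1\right).
\]
\end{lemma}

The two lemmas are linked as follows. Let $f=\beta\sum_{t=a}^b l_t$ and let $X,Y\sim\mu_a$ be independent. Then $\E e^{-f(Y)}=Z_{b+1}/Z_a$, and $\E f(X)\le\log\E e^{f(X)}$ by Jensen's inequality. Hence
\begin{equation}\label{eq:link}
\E f(X)\le\log\frac{Z_a}{Z_{b+1}}+\log\E e^{f(X)-f(Y)}.
\end{equation}

\section{Algorithm and main result}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Noisy leader of two Gibbs samples}\label{alg}
\textbf{Inputs:} an integer block length $B\ge1$ and a clipping level $0<\tau\le1/(5B)$.\;
Set $\eta=\tau/\big(4\sqrt{\log(1/\tau)}\big)$, and define $\lambda,\beta$ by \eqref{eq:tune} with $c=5$.\;
Split the rounds into consecutive blocks of length $B$ (the last may be shorter).\;
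\For{each block $\{a,\dots,b\}$}{
 Draw $X,Y\sim\mu_a$ independently, and reset the score to $U_a=0$.\;
 \For{$t=a$ \KwTo $b$}{
  Draw $W_t\sim\N(U_t,1/25)$. Play $x_t=X$ if $W_t\le0$, and $x_t=Y$ otherwise.\;
  Observe $l_t$. Set $\Delta_t=\beta(l_t(X)-l_t(Y))$ and $U_{t+1}=U_t+[\Delta_t]_\tau$.\;
 }
}
\end{algorithm}

Within a block, Algorithm~\ref{alg} is follow-the-perturbed-leader \cite{KV05} with the two experts $X$ and $Y$. To see why a second sample helps, write $\Delta=\sum_t\Delta_t$ for the total over the block. By \eqref{eq:link}, holding a single sample costs up to about $\frac12\E\Delta^2$ more than the drop in $\log Z_t$, and this can be of order $B^2\eta^2$. Leaning toward the better of the two samples earns back roughly $\Delta^2-\sum_t\Delta_t^2$. What remains is $\sum_t\E\Delta_t^2$, which is only of order $B\eta^2$. The next lemma makes this precise.

\begin{lemma}[One block]\label{lem:block}
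On every block $I=\{a,\dots,b\}$, Algorithm~\ref{alg} satisfies
\[
\beta\,\E\sum_{t\in I}l_t(x_t)\le\log\frac{Z_a}{Z_{b+1}}+5|I|\eta^2 .
\]
\end{lemma}

Summing over blocks bounds the regret. Both proofs are in Appendix~\ref{app:regret}.

\begin{theorem}[Regret]\label{thm:regret}
Algorithm~\ref{alg} has $\R_T\le GD\big(5\sqrt T+6\sqrt d\,\log(T)/\tau\big)$.
\end{theorem}

For privacy, note that a single loss influences at most $2T/B$ Gibbs samples. Given the samples, it influences at most $B$ of the variables $W_t$. Appendix~\ref{app:privacy} adds up these contributions.

\begin{theorem}[Privacy]\label{thm:privacy}
Let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private provided that
\begin{equation}\label{eq:priv}
\tau^2\left(\frac TB+100B\right)\le\frac{\eps^2}{4\log(1/\delta)}.
\end{equation}
\end{theorem}

\subsection{Bounds for Lipschitz loss functions}

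The main theorem, which contains \eqref{eq:target}, now follows from a choice of $B$ and $\tau$.

\begin{theorem}[DP OCO]\label{thm:main}
Let $T\ge1$, $\eps\in(0,1]$ and $\delta\in(0,1/2]$. With $B=\lceil T^{1/3}\rceil$ and $\tau=\eps/\big(21B\sqrt{\log(1/\delta)}\big)$, Algorithm~\ref{alg} is $(\eps,\delta)$-differentially private and
\[
\R_T\le5\,GD\sqrt T+252\,GD\,\log(T)\sqrt{\log(1/\delta)}\cdot\frac{\sqrt d\,T^{1/3}}{\eps}.
\]
\end{theorem}
\begin{proof}
The inputs are valid because $21\sqrt{\log2}>5$. Since $T/B+100B\le101B^2$ and $4\cdot101<21^2$, condition \eqref{eq:priv} holds. The regret bound is Theorem~\ref{thm:regret} with $B\le2T^{1/3}$.
\end{proof}

The two remaining results are not needed for Theorem~\ref{thm:main}. The first recovers the rate of \cite{AKLT24} by correlating the noise within a block, and is proved in Appendix~\ref{app:tree}.

\begin{theorem}[DP OCO with correlated noise]\label{thm:tree}
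For the same range of $T,\eps,\delta$, there is an $(\eps,\delta)$-differentially private learner with $\R_T=\tO\big(GD\sqrt T+GD\sqrt d\,T^{1/3}/\eps^{2/3}\big)$.
\end{theorem}

The second implies \cite[Theorem~4.5]{AKST24}, including its constants.

\begin{theorem}[Lazy OCO]\label{thm:lazy}
For every $0<S\le T$, some learner switches at most $S$ times in expectation and has
\[
\R_T\le GD\sqrt{2T}+GD\sqrt{d\log T}\cdot\frac TS+GD.
\]
\end{theorem}
\begin{proof}
Use \eqref{eq:tune} with $c=1$ and $\eta=\sqrt2\,S/T$. Draw $x_1\sim\mu_1$. After round $t$, keep $x_t$ with probability $\min\{1,\mu_{t+1}(x_t)/\mu_t(x_t)\}$, and otherwise draw $x_{t+1}$ with density proportional to $(\mu_{t+1}-\mu_t)_+$. By induction, the switching probability is the total variation distance $\|\mu_t-\mu_{t+1}\|_{\rm TV}$, and $x_{t+1}$ has density $\min\{\mu_t,\mu_{t+1}\}+(\mu_{t+1}-\mu_t)_+=\mu_{t+1}$. By \eqref{eq:link} with $a=b=t$ and Lemma~\ref{lem:two},
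\[
\mathrm{KL}(\mu_t\|\mu_{t+1})=\beta\,\E l_t(x_t)-\log(Z_t/Z_{t+1})\le\eta^2 .
\]
Summing over $t$ gives the hypothesis of Lemma~\ref{lem:pot}, and hence the regret bound. Pinsker's inequality, $\|p-q\|_{\rm TV}\le\sqrt{\mathrm{KL}(p\|q)/2}$, bounds each switching probability by $S/T$.
\end{proof}

\appendix

\section{Useful Results}

\begin{lemma}[Pr\'ekopa--Leindler; see \cite{Gar02}]\label{lem:PL}
Let $u,v,w:\reals^d\to[0,\infty)$ be integrable, with $\sqrt{u(x)v(y)}\le w(\frac{x+y}2)$ for all $x,y$. Then $\int u\cdot\int v\le(\int w)^2$.
\end{lemma}

We also record a Gaussian integral. If $p,q$ are the densities of $\N(m,\sigma^2)$ and $\N(m',\sigma^2)$, and $s\ge1$, then completing the square gives
\begin{equation}\label{eq:gauss}
\E_p\big[(p/q)^s\big]=\exp\left(\frac{s(s+1)(m-m')^2}{2\sigma^2}\right)\le\exp\left(\frac{s^2(m-m')^2}{\sigma^2}\right).
\end{equation}

\section{Proofs for Gibbs measures}\label{app:gibbs}

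\begin{proof}[Proof of Lemma~\ref{lem:two}]
Put $u=\mu_te^{s\beta g}$ and $v=\mu_te^{-s\beta g}$, both zero outside $\K$. Let $x,y\in\K$ and $r=\|x-y\|$. Since $-\log\mu_t$ is $\beta\lambda$-strongly convex on $\K$,
\[
\sqrt{u(x)v(y)}\le\mu_t\Big(\frac{x+y}2\Big)\exp\Big(\frac{|s|\beta Gr}{2}-\frac{\beta\lambda r^2}{8}\Big)\le\mu_t\Big(\frac{x+y}2\Big)\,e^{s^2\eta^2/2},
\]
where the last step maximizes over $r$. Lemma~\ref{lem:PL} gives $\E e^{s\Delta}=\int u\cdot\int v\le e^{s^2\eta^2}$. As $\Delta$ is symmetric, $1+s^2\E\Delta^2/2\le\E\cosh(s\Delta)\le e^{s^2\eta^2}$, and letting $s\to0$ yields $\E\Delta^2\le2\eta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pot}]
Let $x^*$ minimize $\sum_tl_t$ over $\K$, with value $L^*$. The set $(1-\frac1T)x^*+\frac1T\K\subseteq\K$ has volume $T^{-d}\operatorname{vol}(\K)\ge T^{-d}Z_1$. On this set $\sum_tl_t(x)\le L^*+GD$ and $\|x\|\le D$. Restricting the integral $Z_{T+1}$ to it gives
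\[
\log(Z_1/Z_{T+1})\le d\log T+\beta\big(L^*+GD+\lambda D^2/2\big).
\]
Therefore
\[
\R_T\le GD+\frac{\lambda D^2}2+\frac{cT\eta^2+d\log T}{\beta}=GD+GD\sqrt{2cT+\frac{2d\log T}{\eta^2}},
\]
and the claim follows because the square root is subadditive.
\end{proof}

\section{Analysis of Algorithm~\ref{alg}}\label{app:regret}

We express the choice between $X$ and $Y$ through the derivative of a smooth potential, as in \cite{ALST14}. Let $\psi(u)=\int_0^u(\Phi(5v)-\frac12)\,dv$. Then $\psi(0)=\psi'(0)=0$, $|\psi'|\le\frac12$, and $\psi''(u)=\frac5{\sqrt{2\pi}}e^{-25u^2/2}\le2$. For $|u|\le\frac15$ we have $\psi''(u)>1.2>\cosh u$, and integrating twice gives
\begin{equation}\label{eq:psi}
\cosh u-1\le\psi(u)\qquad(|u|\le1/5).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
All sums are over $t\in I$. Put $f=\beta\sum l_t$ and $\Delta=\sum\Delta_t=f(X)-f(Y)$. Given $X$ and $Y$, the score $U_t$ is determined, and $X$ is chosen with probability $\Phi(-5U_t)=\frac12-\psi'(U_t)$. Since $X$ and $Y$ have the same law,
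\[
\beta\,\E\sum l_t(x_t)=\E f(X)-\E\sum\psi'(U_t)\Delta_t .
\]
By symmetry, $\log\E e^{\Delta}=\log\E\cosh\Delta\le\E\cosh\Delta-1$. So \eqref{eq:link} gives
\[
\beta\,\E\sum l_t(x_t)\le\log\frac{Z_a}{Z_{b+1}}+\E H,\qquad\text{where }H=\cosh\Delta-1-\sum\psi'(U_t)\Delta_t .
\]
We bound $H$ according to the size of $M=\max_{t\in I}|\Delta_t|$.

If $M\le\tau$, nothing is clipped. The score moves from $0$ to $\Delta$ in steps $\Delta_t$, and $|\Delta|\le B\tau\le\frac15$. By \eqref{eq:psi} and Taylor's theorem with $\psi''\le2$,
\[
H\le\sum\big(\psi(U_t+\Delta_t)-\psi(U_t)-\psi'(U_t)\Delta_t\big)\le\sum\Delta_t^2 .
\]

If $M>\tau$, let $s=\tau/(2\eta^2)=8\log(1/\tau)/\tau$, and note that $s\ge B$. Then
\[
H\le\cosh(BM)+\frac{BM}2\le e^{BM}\le e^{1/5}e^{s(M-\tau)}\le e^{1/5}\sum e^{s(|\Delta_t|-\tau)}.
\]

Both upper bounds are nonnegative, so $H$ is always at most their sum. Lemma~\ref{lem:two} gives $\E\Delta_t^2\le2\eta^2$ and $\E e^{s(|\Delta_t|-\tau)}\le2e^{s^2\eta^2-s\tau}=2\tau^4$. Hence
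\[
\E H\le|I|\big(2\eta^2+2e^{1/5}\tau^4\big)=|I|\eta^2\big(2+32e^{1/5}\tau^2\log(1/\tau)\big)\le5|I|\eta^2,
\]
because $32e^{1/5}<40$ and $\tau^2\log(1/\tau)\le(\log5)/25<0.07$ for $\tau\le\frac15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Summing Lemma~\ref{lem:block} over the blocks gives the hypothesis of Lemma~\ref{lem:pot} with $c=5$. Thus
\[
\R_T\le GD\left(\sqrt{10T}+1+\frac{\sqrt{32\,d\log(T)\log(1/\tau)}}{\tau}\right).
\]
This implies the claim when $\tau\ge1/T$. When $\tau<1/T$, the claim follows from $\R_T\le GDT$.
\end{proof}

\section{Privacy Analysis}\label{app:privacy}

We bound one moment of the likelihood ratio, following the method of \cite{ACG16,BS16}.

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
Let $l_{1:T}$ and $l'_{1:T}$ differ only in round $t_0$, and use primes for quantities computed from the second sequence. The \emph{transcript} lists all the samples $X,Y$ and all the variables $W_t$ in the order drawn. It determines the plays without reference to the losses, so it suffices to show that the transcript is private. Let $P$ and $Q$ be its densities under the two sequences, and put $s=2\log(1/\delta)/\eps\ge1$.

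Consider one entry of the transcript. Fix arbitrary values of the earlier entries, and let $p,q$ be the two conditional densities of this entry.

\emph{Gibbs samples.} Here $p=\mu_a$ and $q=\mu_a'$. They coincide unless $a>t_0$, which holds for at most $2(\lceil T/B\rceil-1)\le2T/B$ entries. In that case $q\propto p\,e^{-2\beta g}$ for the $G$-Lipschitz function $g=(l'_{t_0}-l_{t_0})/2$, so $p(x)/q(x)=\E_{Y\sim p}\,e^{2\beta(g(x)-g(Y))}$. By Jensen's inequality and Lemma~\ref{lem:two},
\[
\E_p\big[(p/q)^s\big]\le\E_{X,Y\sim p}\,e^{2s\beta(g(X)-g(Y))}\le e^{4s^2\eta^2}\le e^{s^2\tau^2/2}.
\]

\emph{Noisy scores.} Here $p,q$ are Gaussian, with variance $1/25$ and means $U_t,U_t'$ computed from the same pair $X,Y$. They coincide unless $t$ lies in the block of $t_0$, which holds for at most $B$ entries. Clipping ensures $|U_t-U_t'|\le2\tau$, so \eqref{eq:gauss} gives $\E_p[(p/q)^s]\le e^{100s^2\tau^2}$.

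The ratio $P/Q$ is the product of the conditional ratios. Integrating out the entries from last to first and applying \eqref{eq:priv}, we obtain
\[
\E_P\big[(P/Q)^s\big]\le\exp\Big(s^2\tau^2\big(T/B+100B\big)\Big)\le1/\delta .
\]
By Markov's inequality, $\Pr_P[P/Q>e^\eps]\le e^{-s\eps}/\delta=\delta$. Consequently $\Pr_P[O]\le e^\eps\Pr_Q[O]+\delta$ for every measurable set $O$ of transcripts.
\end{proof}

The conditional bounds hold for every history. Privacy therefore persists if the losses, including the two alternatives in round $t_0$, are chosen as functions of the earlier plays. Obliviousness is used only for regret.

\subsection{Correlated noise}\label{app:tree}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
We generate the $W_t$ by the binary tree mechanism \cite{DNPR10,CSS11}, padded to constant variance as in \cite{AS17}. Let $m=1+\lfloor\log_2T\rfloor$. Number the rounds of a block from $1$, and consider the dyadic intervals $\{j2^k+1,\dots,(j+1)2^k\}$ that it contains. Each round lies in at most $m$ of them. When such an interval ends, record the sum of $[\Delta_t]_\tau$ over it plus independent $\N(0,\frac1{25m})$ noise. By binary expansion, the rounds of the block before $t$ split into $r\le m$ completed intervals. Let $W_t$ be the sum of their records plus independent $\N(0,\frac{m-r}{25m})$ noise.

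Given $X$ and $Y$, we still have $W_t\sim\N(U_t,1/25)$. Appendix~\ref{app:regret} uses nothing else about $W_t$, so Theorem~\ref{thm:regret} continues to hold.

For privacy, replace the $W_t$ in the transcript by the records. The plays are then a function of the transcript and of noise independent of the losses. One loss moves the conditional means of at most $m$ records, each by at most $2\tau$. By \eqref{eq:gauss}, each of these contributes a factor of at most $e^{100ms^2\tau^2}$. Theorem~\ref{thm:privacy} thus holds with $100m^2$ in place of $100B$ in \eqref{eq:priv}. Choose
\[
B=\left\lceil\Big(\frac{T\log(1/\delta)}{\eps^2}\Big)^{1/3}+\frac{5m\sqrt{\log(1/\delta)}}{\eps}\right\rceil,\qquad\tau=\frac1{5B}.
\]
Then $\tau^2(T/B+100m^2)\le(\frac1{25}+\frac4{25})\,\eps^2/\log(1/\delta)$, so the learner is private, and its regret is at most $GD(5\sqrt T+30B\sqrt d\log T)$. If $\eps\ge1/T$, then $1/\eps\le T^{1/3}/\eps^{2/3}$ and $B=\tO(T^{1/3}/\eps^{2/3})$, as required. If $\eps<1/T$, then $T^{1/3}/\eps^{2/3}>T$ and the bound $\R_T\le GDT$ suffices.
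\end{proof}

\end{document}
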